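\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Price of Multi-Point Feedback in Bandit and Zero-Order\\ Convex Optimization with Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

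\begin{document}
\maketitle

\begin{abstract}
We compare $k$ function evaluations per round with one gradient per round, on an arbitrary convex domain in $\reals^d$, for convex losses that are Lipschitz in an arbitrary norm. We prove that the two minimax regrets always satisfy
\[
R_k(T)\le R_\nabla(T)+O(\log^3 d)\cdot R_\nabla(\lceil d/k\rceil)\sqrt T .
\]
Hence an average regret attainable with $n$ gradients is attainable, up to a factor of two, in $\tilde O\big((d/k)n+(d/k)^2\big)$ rounds of $k$-point feedback. Both terms are necessary, already for stochastic linear losses. In particular, the familiar rule that two-point feedback multiplies the number of rounds by $d$ is false in general: the worst-case factor is $\tilde\Theta(d^2)$, and for Schatten norms the factor approaches $d^{3/2}$. The main tool is a theorem on covering the set of possible gradients by $2^k$ translates of one ellipsoid.
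\end{abstract}

\section{Introduction}

Bandit convex optimization with $k$-point feedback \cite{ADX} is the following game. A compact convex set $\Wcal\subset\reals^d$ with nonempty interior and a norm on $\reals^d$ are given. We call such a pair a \emph{geometry}. An adversary fixes convex functions $f_1,\ldots,f_T$ on $\reals^d$, each $1$-Lipschitz in the given norm. In round $t$ the learner predicts $w_t\in\Wcal$, and observes $f_t$ at $k\ge2$ points of its choice in $\Wcal$. Its expected cumulative regret is
\[
\E\left[\sum_{t=1}^Tf_t(w_t)\right]-\min_{w\in\Wcal}\sum_{t=1}^Tf_t(w).
\]
We write $R_k(T)$ for the minimax value of this quantity, and $R_\nabla(T)$ for the minimax value when the learner instead observes a subgradient of $f_t$ at $w_t$.

In zero-order stochastic optimization, the $f_t$ are i.i.d.\ with mean $F$, and the learner only has to output an approximate minimizer of $F$. Averaging the predictions gives expected error at most $R_k(T)/T$ \cite{CCG}. We prove our upper bounds for the adversarial problem and our lower bounds for the stochastic one, so each applies to both.

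The basic question about these models is how much is lost by not seeing gradients. In the Euclidean geometry the answer is known. Two-point feedback multiplies the regret by $\sqrt d$, and so it multiplies the number of rounds by $d$. Following \cite{ADX,NS}, this was shown by Duchi et al.\ \cite{DJWW} for smooth losses, and by Shamir \cite{Shamir} for all Lipschitz losses. With $k$ points, $d$ is replaced by $d/k$ \cite{DJWW}. The same two papers treat the $1$-norm, where the logarithmic factor was later improved in \cite{ACPT}, and Janz et al.\ \cite{JEA} give upper and lower bounds in further $\ell_p$ geometries. Shamir's theorem allows any norm in the regularizer, but it measures the losses by their Euclidean Lipschitz constant. Learning with gradients, by comparison, is well understood in general geometries \cite{SST}. To our knowledge, it was not known how much of that theory survives with $k$ function values per round.

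In this paper we answer this question up to logarithmic factors. Write $m=\lceil d/k\rceil$.
\begin{itemize}
\item In every geometry, and for all $k$ and $T$, the additional regret due to $k$-point feedback is $\tilde O(R_\nabla(m)\sqrt T)$. It is thus controlled by the game with gradients at the short horizon $m$. In particular, the regret never grows by more than a factor $\tilde O(\sqrt m)$.
\item The work of $n$ gradients can always be done in $\tilde O(m\cdot\max\{n,m\})$ rounds. So a gradient is worth at most $\tilde O(m)$ rounds, provided that at least $m$ gradients are needed.
\item This bound is tight, even if the queries within a round may be chosen sequentially. There is a geometry where a constant number of gradients achieves an accuracy that takes $\Omega(d^2/\log d)$ rounds of two-point feedback. On the Schatten $p$-ball, $p>2$, the corresponding number is $\Omega(d^{3/2-1/p}/\log d)$.
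\end{itemize}

Like earlier methods, ours feeds a random gradient estimate to a first-order algorithm. Finite differences supply linear measurements $\inner{g,u_i}$ of a gradient $g$ along Gaussian directions $u_i$. The usual estimator averages the vectors $\inner{g,u_i}u_i$, and its noise is proportional to the Euclidean length of $g$. We use half of the measurements to select a point $q$ close to $g$ from a fixed list of exponential size. From the remaining $n\approx k/2$ measurements we form
\begin{equation}\label{eq:est}
q+\frac1n\sum_i\inner{g-q,u_i}u_i .
\end{equation}
The noise is now proportional to the length of $g-q$. The ingredients of \eqref{eq:est} are familiar: compressed sensing has been used to recover sparse gradients \cite{WDBS,ZORO}, and a guess is corrected by a random sketch in \cite{SEGA}. Our main task is to show that, with no sparsity or other assumption, \emph{every} geometry has a Euclidean structure and a list for which this noise is small enough.

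\section{Algorithm and Main Results}

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, $\ball$ is its unit ball, and $z\sim\Ncal(0,I_d)$. The letters $c,c'$ denote positive numerical constants whose values may change between occurrences. For a compact set $S$, let $h_S(y)=\max_{w\in S}\inner{w,y}$.

Let $\Gcal$ be the unit ball of the dual norm, so that all subgradients of the losses lie in $\Gcal$. Put $\Kcal=(\Wcal-\Wcal)/2$ and $h=h_\Kcal$. Then $h$ is a norm, and $\E h(y)=\E h_\Wcal(y)$ for every symmetric random vector $y$. With independent uniform signs $\epsilon_i$, define
\[
\rho(n)=\max_{g_1,\ldots,g_n\in\Gcal}\E\, h\Big(\sum_{i=1}^n\epsilon_ig_i\Big).
\]
This function is nondecreasing and subadditive. It also satisfies
\begin{equation}\label{eq:rho}
\rho(n)\le R_\nabla(n),\qquad\quad \rho(n)\le2\sqrt{n/n'}\,\rho(n')\quad\text{for }n\le n'.
\end{equation}
For the first inequality, use the losses $\inner{\epsilon_tg_t,\cdot}$. For the second, repeat each $g_i$ exactly $a=\lfloor n'/n\rfloor$ times, and apply Jensen's inequality together with Khintchine's inequality $\E|\epsilon_1+\cdots+\epsilon_a|\ge\sqrt{a/2}$.

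A change of coordinates replaces $(\Gcal,\Wcal)$ by $(B\Gcal,B^{-\top}\Wcal)$ for an invertible matrix $B$. It does not affect $R_k$, $R_\nabla$ or $\rho$. The algorithm works in the coordinates provided by the following lemma, which is the core of the paper.

\begin{lemma}\label{lem:cover}
For every geometry and every integer $n\ge2$, there are coordinates in which $\Gcal$ is covered by at most $2^n$ Euclidean balls of radius $\sqrt{2n}$, and
\[
\E h(z)\le c\log^3(d)\,\rho(\lceil d/n\rceil).
\]
\end{lemma}

We apply the lemma with $n=\max\{8,\lfloor(k-1)/2\rfloor\}$. If $k\ge17$, let $\Qcal$ be the set of centers of the balls, and let $n_1=n_2=n$. If $k\le16$, let $\Qcal=\{0\}$, $n_1=0$ and $n_2=1$. In both cases $1+n_1+n_2\le k$.

The first-order component is the minimax strategy for linear losses (see \cite{ABRT}), with Gaussian smoothing as in \cite{ALST}. Define
\begin{equation}\label{eq:phi}
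\Phi_T=h_\Wcal,\qquad \Phi_{t-1}(\theta)=\min_{w\in\Wcal}\max_{g\in\Gcal}\big[\inner{g,w}+\Phi_t(\theta-g)\big],
\end{equation}
and let $\pi_t(\theta)$ be the minimizer of least Euclidean norm. Then $\Phi_0(0)=R_\nabla(T)$. Indeed, convex losses reduce to linear ones by taking subgradients, and for linear losses a randomized prediction can be replaced by its mean.

\begin{algorithm}
\caption{$k$-Point Bandit Convex Optimization}\label{alg}
\begin{algorithmic}
\STATE Input: $\Qcal,n_1,n_2$ as above, a ball $w_0+2r_0\ball\subseteq\Wcal$, parameters $\gamma\in(0,1)$ and $\delta\in(0,\gamma r_0]$
\STATE Set $\theta_1=0$
\FOR{$t=1,\ldots,T$}
\STATE Predict $w_t=\E_z[\pi_t(\theta_t+\sqrt T z)]$
\STATE Draw $x_t$ uniformly from $(1-\gamma)w_t+\gamma(w_0+r_0\ball)$, and independent $u_1,\ldots,u_{n_1+n_2}\sim\Ncal(0,I_d)$
\STATE Query $f_t$ at $x_t$ and at all points $x_t+\delta u_i/|u_i|$
\STATE Set $y_i=\frac{|u_i|}{\delta}\big(f_t(x_t+\delta u_i/|u_i|)-f_t(x_t)\big)$
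\STATE Choose $q_t\in\arg\min_{q\in\Qcal}\sum_{i\le n_1}(y_i-\inner{q,u_i})^2$
\STATE Set $\tilde g_t=q_t+\frac1{n_2}\sum_{i>n_1}(y_i-\inner{q_t,u_i})u_i$ and $\theta_{t+1}=\theta_t-\tilde g_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix any geometry, any $k\ge2$ and any $T$, and let $m=\lceil d/k\rceil$. If $\gamma$ and then $\delta$ are chosen small enough, the expected regret of Algorithm~\ref{alg} is at most $R_\nabla(T)+c\log^3(d)\,\rho(m)\sqrt T$. In particular,
\[
R_k(T)\le R_\nabla(T)+c\log^3(d)\,R_\nabla(m)\sqrt T .
\]
\end{theorem}

The queries of a round are simultaneous, lie in $\Wcal$, and are arbitrarily close to $w_t$. The theorem therefore also holds in the model of \cite{ADX}, which charges the average loss at the queried points. The result concerns oracle complexity, and we do not claim that the algorithm is computationally efficient.

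In the Euclidean case $\rho(m)\le\sqrt m$, and we recover the rate $\sqrt{mT}$ up to logarithmic factors. The first corollary says that no geometry has a larger ratio between the two regrets.

\begin{corollary}\label{cor:ratio}
In every geometry, $R_k(T)\le c\log^3(d)\sqrt m\,R_\nabla(T)$ for all $k\ge 2$ and all $T$.
\end{corollary}
\begin{proof}
For $T\ge m$, \eqref{eq:rho} gives $\rho(m)\sqrt T\le2\sqrt m\,R_\nabla(T)$. For $T<m$, any strategy has regret at most $2\rho(1)T\le4\sqrt T R_\nabla(T)$.
\end{proof}

We turn to lower bounds. The next two theorems are proved with i.i.d.\ linear losses, so after division by $T$ they also bound the error in stochastic optimization. Both remain true if each query may depend on the earlier answers in the same round.

\begin{theorem}\label{thm:lower}
For all $d,k$ and $\beta\in[m^{-1/2},1]$ there is a geometry such that
\[
R_\nabla(T)\le c\big(\sqrt T+\beta\min\{T,\sqrt{mT}\}\big)\qquad\text{and}\qquad
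R_k(T)\ge c'\min\Big\{T,\ \beta m\sqrt{T/\log(dT)}\Big\}.
\]
The first bound holds for all $T$, and the second whenever $k\log(dT)\le c'd$.
\end{theorem}

In this geometry $R_\nabla(1)\le c$ and $R_\nabla(m)\le c\beta m$. As $\beta$ varies, $\beta m$ covers the range $[\sqrt m,m]$, which up to constants contains every possible value of $\rho(m)/\rho(1)$. In this sense the second term of \thmref{thm:main} is sharp throughout its range. It need not be sharp for each individual geometry, since $d$ can be inflated with irrelevant coordinates.

Let $N_k(\varepsilon)$ be the least $T$ with $R_k(T)\le\varepsilon T$, and define $N_\nabla(\varepsilon)$ in the same way. Together, the two theorems determine how many rounds are needed to replace $n$ gradients in the worst case.

\begin{corollary}\label{cor:price}
In every geometry, $N_\nabla(\varepsilon)\le n$ implies
\[
N_k(2\varepsilon)\le c\log^6(d)\cdot m\max\{n,m\}.
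\]
Conversely, if $n\ge c$ and $k\log(dn)\le c'd$, there are a geometry and an $\varepsilon$ with $N_\nabla(\varepsilon)\le n$ and
\[
N_k(2\varepsilon)\ge c'\,m\max\{n,m\}/\log(dn).
\]
\end{corollary}
\begin{proof}
Restarting the first-order strategy every $N_\nabla(\varepsilon)$ rounds shows that $R_\nabla(T)\le\varepsilon(T+n)$. With $n'=\max\{n,m\}$, \eqref{eq:rho} then gives $\rho(m)\le4\varepsilon\sqrt{mn'}$. By \thmref{thm:main},
\[
R_k(T)\le\varepsilon T+\varepsilon n+c\varepsilon\log^3(d)\sqrt{mn'T},
\]
and the first claim follows.

For the converse, take $\beta=\min\{n,m\}^{-1/2}$ in \thmref{thm:lower}. Then $R_\nabla(n)\le2c\sqrt n$, so we let $\varepsilon=2c/\sqrt n$. Since $\beta^2m^2n=mn'$, the lower bound on $R_k(T)$ exceeds $2\varepsilon T$ as long as $n$ exceeds a large constant and $T\log(dT)$ is at most a small constant times $mn'$.
\end{proof}

For $k=2$ and constant $n$, this is the $\Omega(d^2/\log d)$ separation stated in the introduction. The geometry behind it is built from a random matrix, but a superlinear price also occurs for classical norms.

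\begin{theorem}\label{thm:schatten}
Let $d=b^2$ and $2<p<\infty$. Equip the $b\times b$ matrices with the Schatten $p$-norm, and let $\Wcal$ be its unit ball. If $\log(dT)\le c'd$, then
\[
R_2(T)\ge c'\min\Big\{T,\ d^{\frac34-\frac1{2p}}\sqrt{T/\log(dT)}\Big\}.
\]
\end{theorem}

With gradients, the regret here is $O_p(T^{1-1/p})$ in every dimension \cite{SST}. With two points, a small constant accuracy takes $\Omega(d^{3/2-1/p}/\log d)$ rounds. The Euclidean algorithm of \cite{Shamir} has regret $O(d^{\frac34-\frac1{2p}}\sqrt T)$ on this problem, so it is nearly optimal although it ignores the geometry.

\section{Proof of Theorem \ref{thm:main}}

Most of the work goes into \lemref{lem:cover}. We choose coordinates that optimize a trade-off between $\E h(z)$ and a soft packing number of $\Gcal$. The optimality condition produces a subgaussian vector with few possible values, all in $2\Gcal$, and we show that such a vector forces $\rho$ to be large. Choosing a Euclidean structure through an extremal problem is a classical method, going back to John and Lewis (see \cite{Pisier}).

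We use three known results.
\begin{itemize}
\item \emph{Pisier's inequality} (\cite[Thm.~2.5]{Pisier}, with John's theorem). Let $\varphi$ map $\reals^d$ into a normed space of dimension at most $d$, and let $P=\E[\varphi(z)z^\top]$. Then $\E\norm{Pz}^2\le\kappa^2\,\E\norm{\varphi(z)}^2$, where $\kappa=c\log d$.
\item \emph{Talagrand's comparison inequality} \cite[Sec.~8.6]{Vershynin}. Call a random vector $v$ \emph{subgaussian} if $\E e^{\inner{\theta,v}}\le e^{|\theta|^2/2}$ for all $\theta$. For such $v$ and every compact set $S$, we have $\E h_S(v)\le c\,\E h_S(z)$.
\item \emph{Kahane's inequality} \cite[Thm.~4.7]{LT}. For any norm and any fixed vectors $g_i$, we have $\E\norm{\sum_i\epsilon_ig_i}^2\le c\,(\E\norm{\sum_i\epsilon_ig_i})^2$.
\end{itemize}

The first lemma adapts Banaszczyk's argument for Gaussian measures on lattices \cite{Ban}.

\begin{lemma}\label{lem:subg}
Given $x=(x_1,\ldots,x_N)\in(\reals^d)^N$, draw $(i,j)\in\{1,\ldots,N\}^2$ with probability proportional to $e^{-|x_i-x_j|^2/2}$. Then $v_x=x_i-x_j$ is symmetric and subgaussian.
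\end{lemma}
\begin{proof}
Symmetry is clear. Let $F(\theta)=\sum_{i,j}e^{-|x_i-x_j-\theta|^2/2}$. Completing the square gives $\E e^{\inner{\theta,v_x}}=e^{|\theta|^2/2}F(\theta)/F(0)$. By the formula for the Gaussian characteristic function,
\[
F(\theta)=\E\Big[e^{-\mathrm i\inner{z,\theta}}\Big|\sum_je^{\mathrm i\inner{z,x_j}}\Big|^2\Big]\le F(0).\qedhere
\]
\end{proof}

The norm $h$ is differentiable almost everywhere, with $\nabla h\in\Kcal$. Define
\[
D=\E[\nabla h(z)z^\top].
\]
By homogeneity, $\tr D=\E h(z)$. The matrix $D$ is symmetric, because $\E h(e^{tS}z)$ is constant in $t$ for every skew-symmetric $S$. The next lemma is where $\rho$ enters. Its proof uses Maurey's empirical method \cite{Maurey}.

\begin{lemma}\label{lem:trace}
Let $v$ be subgaussian, with values in a finite symmetric set $\Acal\subseteq2\Gcal$. Suppose that $M=\E[vv^\top]$ is a positive multiple of $D$. If $L$ and $m'$ are positive integers with $L\ge\log|\Acal|$ and $m'\ge d/L$, then
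\[
\tr M\cdot\tr D\le c\,\kappa^2L\,\rho(m').
\]
\end{lemma}
\begin{proof}
Let $\Hcal$ be the convex hull of $\Acal$. Write $\norm{\cdot}_\Kcal$ and $\norm{\cdot}_\Hcal$ for the norms with unit balls $\Kcal$ and $\Hcal$. The second is defined on the span of $\Acal$, which contains the range of $M$. We first claim that
\begin{equation}\label{eq:gauges}
\E\norm{Dz}_\Kcal^2\le\kappa^2,\qquad\quad \E\norm{Mz}_\Hcal^2\le c\kappa^2 .
\end{equation}
The first bound is Pisier's inequality for $\varphi=\nabla h$. For the second, duality gives a map $\varphi$ into the span of $\Acal$ with $\E h_\Hcal(\varphi(z))^2=1$ and $(\E\norm{Mz}_\Hcal^2)^{1/2}=\E\inner{\varphi(z),Mz}$. Let $P=\E[\varphi(z)z^\top]$. Using $v\in\Hcal$, then Talagrand's inequality, then Pisier's inequality, we get
\[
\E\inner{\varphi(z),Mz}=\tr(MP^\top)=\E\inner{v,Pv}\le\E h_\Hcal(Pv)\le c\,\E h_\Hcal(Pz)\le c\kappa .
\]

Let $\mu_1\ge\cdots\ge\mu_d\ge0$ be the eigenvalues of the positive semidefinite matrix $MD$. Since $h\le2\rho(1)$ on $\Hcal$, \eqref{eq:gauges} implies
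\begin{equation}\label{eq:head}
\sum_i\mu_i=\E\inner{Mz,Dz}\le2\rho(1)\,\E\big[\norm{Mz}_\Hcal\norm{Dz}_\Kcal\big]\le c\kappa^2\rho(1).
\end{equation}

To bound the tails of this sum, fix an integer $j\ge1$. Let $\lambda=1+\lfloor\norm{Mz}_\Hcal/\kappa\rfloor$, so that $\E\lambda^2\le c$ and $Mz/(\kappa\lambda)\in\Hcal$. Given $z$, draw i.i.d.\ points $a_1,\ldots,a_j\in\Acal$ with mean $Mz/(\kappa\lambda)$, and set $Y=\frac{\kappa\lambda}{j}\sum_ia_i$. Symmetrization and Kahane's inequality, applied conditionally on $z$, give
\begin{equation}\label{eq:maurey}
\big(\E h(Mz-Y)^2\big)^{1/2}\le c\kappa\rho(j)/j .
\end{equation}
The Shannon entropy of the positive integer $\lambda$ is at most $\E\lambda\le c$. Hence $Y$ has entropy at most $jL+c\le jL'/2$, where $L'$ is a fixed integer multiple of $L$.

Let $\hat z=\E[z\,|\,Y]$ and $C=\E[\hat z\hat z^\top]$, so that $0\preceq C\preceq I$. Every event $E$ of positive probability satisfies $|\E[z\,|\,E]|^2\le2\log(1/\Pr(E))$, as one sees by applying Jensen's inequality to $e^{\inner{\theta,z}}$ with $\theta=\E[z\,|\,E]$. Averaging over the values of $Y$ gives $\tr C\le jL'$, and therefore $\tr(MDC)\le\sum_{i\le jL'}\mu_i$. Since $z-\hat z$ has mean zero given $Y$,
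\begin{align}
\sum_{i>jL'}\mu_i&\le\tr\big(MD(I-C)\big)=\E\inner{Mz-Y,D(z-\hat z)}\notag\\
&\le\big(\E h(Mz-Y)^2\big)^{1/2}\big(\E\norm{D(z-\hat z)}_\Kcal^2\big)^{1/2}\le c\kappa^2\rho(j)/j .\label{eq:tail}
\end{align}
The last step uses \eqref{eq:maurey}, \eqref{eq:gauges} and Jensen's inequality.

Now split the indices into the block $[1,L']$ and the blocks $(jL',2jL']$, where $j$ runs over the powers of two $1,2,4,\ldots$ with $jL'<d$. All these $j$ are at most $m'$. Apply Cauchy--Schwarz in each block, followed by \eqref{eq:head}, \eqref{eq:tail} and \eqref{eq:rho}:
\[
\sum_i\sqrt{\mu_i}\le c\kappa\sqrt L\Big(\sqrt{\rho(1)}+\sum_j\sqrt{\rho(j)}\Big)
\le c\kappa\sqrt{L\rho(m')}\Big(1+\sum_j(j/m')^{1/4}\Big)\le c\kappa\sqrt{L\rho(m')}.
\]
Because $M$ and $D$ are proportional, the left side equals $\sqrt{\tr M\cdot\tr D}$.
\end{proof}

\begin{proof}[Proof of \lemref{lem:cover}]
Let $N=2^n$ and $\ell_0=c_0\log^3(d)\rho(\lceil d/n\rceil)$, where $c_0$ is a large constant. For an invertible matrix $B$, define $\ell(B)=\E h(B^{-1}z)$ and
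\[
Z(B)=\min_{x\in\Gcal^N}\frac1N\sum_{i,j}e^{-|B(x_i-x_j)|^2/2},\qquad
J(B)=\frac{\log Z(B)}{\log N}+\frac13\min\Big\{1,\frac{\ell_0}{\ell(B)}\Big\}.
\]
Note that $1\le Z\le N$. For $B=tI$ and small $t>0$, the first term of $J$ is $1-O(t^2)$ and the second is a positive multiple of $t$. Thus $\sup J>1+\eta$ for some $\eta>0$.

Suppose that $J(B)\ge1+\eta$. Then $\ell(B)\le\ell_0/(3\eta)$, which bounds $B^{-1}$. Also $Z(B)\ge N^{2/3}>2$. Hence $B\Gcal$ does not contain $N$ points at mutual distance at least $\sqrt{2\log N}$, since such points would give $Z(B)\le2$. This bounds $B$, because $\Gcal$ contains a ball. By taking a maximal separated set, it also shows that $B\Gcal$ is covered by fewer than $N$ balls of radius $\sqrt{2\log N}\le\sqrt{2n}$.

It follows that the continuous function $J$ attains its maximum, and that a maximizer gives the required covering. Change coordinates so that $I$ is a maximizer. It remains to prove that $\ell:=\E h(z)$ is at most $\ell_0$, so assume that $\ell>\ell_0$.

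For $x\in\Gcal^N$ let $M_x=\E[v_xv_x^\top]$, with $v_x$ as in \lemref{lem:subg}. Let $S$ be a symmetric matrix. As $t\downarrow0$, a Taylor expansion that is uniform in $x$ and dominated convergence give, respectively,
\[
\log Z(I+tS)\ge\log Z(I)-t\max_x\tr(SM_x)-O(t^2),\qquad \ell(I+tS)=\ell-t\tr(SD)+o(t).
\]
Since $J(I+tS)\le J(I)$, the matrix
\[
M=\frac{\ell_0\log N}{3\ell^2}\,D
\]
satisfies $\tr(SM)\le\max_x\tr(SM_x)$ for every symmetric $S$. By separation, $M$ lies in the convex hull of the compact set $\{M_x:x\in\Gcal^N\}$. By Carath\'eodory's theorem, it is a convex combination of at most $d^2+1$ of these matrices.

Let $v$ be the corresponding mixture of the vectors $v_x$. It is subgaussian, has second moment matrix $M$, and takes values in a symmetric subset of $2\Gcal$ of size at most $(d^2+1)N^2$. Apply \lemref{lem:trace} with $L=\lceil\log((d^2+1)N^2)\rceil$, which satisfies $n\le L\le cn\log d$. We obtain
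\[
\frac{\ell_0\,n\log2}{3}=\tr M\cdot\tr D\le c\,n\log^3(d)\,\rho(\lceil d/n\rceil),
\]
where $c$ does not depend on $c_0$. For large $c_0$ this is a contradiction.
\end{proof}

The last lemma compares the error of the gradient estimator with Gaussian noise of constant scale. We condition on the past and drop the index $t$. The notation $o(1)$ refers to $\delta\to0$, with the geometry, $k$, $T$ and $\gamma$ fixed, uniformly over the loss $f$ and the prediction $w$.

\begin{lemma}\label{lem:noise}
Let $g=\nabla f(x)$, which exists almost surely and lies in $\Gcal$. For small enough $\delta$, there is a random variable $\sigma\ge0$ with $\E\sigma^2\le c$ such that every convex $\varphi$ that is $1$-Lipschitz for $|\cdot|$ satisfies
\[
\E\varphi(\tilde g)\le\E\varphi(g+\sigma z)+o(1),
\]
where $z$ is independent of $(g,\sigma)$. In particular, $|\E\tilde g-\E g|=o(1)$.
\end{lemma}
\begin{proof}
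Let $e_i=y_i-\inner{g,u_i}$. By convexity, almost surely
\[
0\le e_i\le\inner{\nabla f(x+\delta u_i/|u_i|)-\nabla f(x),\,u_i}.
\]
Gradients are bounded, and a shift of length $\delta$ changes the law of $x$ by $o(1)$ in total variation. Therefore $e_i=O(|u_i|)$ and $\E[e_i\,|\,u_i]\le o(1)|u_i|$, which together give $\E e_i^4=o(1)$.

We claim that $\E|g-q|^2\le cn_2$. If $k\le16$, then $\Gcal$ is connected, contains $0$, and is covered by $2^8$ balls of radius $4$, so $|g|\le c$. Suppose that $k\ge17$. Let $U$ be the matrix with rows $u_1,\ldots,u_n$, which is independent of $g$. Let $e=(e_1,\ldots,e_n)$, let $q^*\in\Qcal$ be nearest to $g$, and let $\chi$ be the minimum of $|U(g-q')|/|g-q'|$ over $q'\in\Qcal\setminus\{g\}$. The choice of $q$ gives
\[
|g-q|\le\big(|U(g-q^*)|+2|e|\big)/\chi .
\]
Since $|g-q^*|^2\le2n$, the numerator has fourth moment at most $cn^4$ for small $\delta$. A chi-square variable $X$ with $n\ge8$ degrees of freedom satisfies
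\[
\E X^{-n/4}=2^{-n/4}\,\Gamma(n/4)/\Gamma(n/2)\le(4/n)^{n/4}.
\]
Summing over $\Qcal$ gives $\E\chi^{-n/2}\le(64/n)^{n/4}$, and so $\E\chi^{-4}\le(64/n)^2$. The claim follows by Cauchy--Schwarz.

Put $r=g-q$. Up to a term of expected length $o(1)$, the estimate $\tilde g$ equals
\[
g+\frac1{n_2}\sum_{i>n_1}(u_iu_i^\top-I)r,
\]
and the $u_i$ in this sum are independent of $(g,r)$. By Jensen's inequality, replacing $I$ by $u_i'u_i'^\top$, for independent copies $u_i'$, does not decrease the expectation of $\varphi$. Next, $u_iu_i^\top-u_i'u_i'^\top=a_ib_i^\top+b_ia_i^\top$, where $a_i,b_i=(u_i\pm u_i')/\sqrt2$ are independent standard Gaussians. By convexity and the symmetry between the $a_i$ and the $b_i$,
\[
\E\varphi(\tilde g)\le\E\varphi\Big(g+\frac2{n_2}\sum_{i>n_1}\inner{b_i,r}a_i\Big)+o(1).
\]
Given $g$, $r$ and the $b_i$, the vector added to $g$ has law $\Ncal(0,\sigma^2I)$, where $\sigma^2=4n_2^{-2}\sum_{i>n_1}\inner{b_i,r}^2$. Finally, $\E\sigma^2=4\E|r|^2/n_2\le c$. The statement about the mean is the case of linear $\varphi$.
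\end{proof}

We can now prove the theorem. By induction in \eqref{eq:phi}, each $\Phi_t$ is convex and satisfies
\begin{equation}\label{eq:lip}
\Phi_t(\theta+y)\le\Phi_t(\theta)+h_\Wcal(y).
\end{equation}
In particular it is Lipschitz. Let $\Psi_t(\theta)=\E\Phi_t(\theta+\sqrt Tz)$, let $\ell=\E h_\Wcal(z)=\E h(z)$, and let $g_t=\nabla f_t(x_t)$. Averaging \eqref{eq:phi} over $z$ gives
\begin{equation}\label{eq:step}
\inner{g_t,w_t}+\Psi_t(\theta_t-g_t)\le\Psi_{t-1}(\theta_t).
\end{equation}
By \lemref{lem:noise}, \eqref{eq:lip} and the inequality $\sqrt{T+\sigma^2}-\sqrt T\le\sigma^2/(2\sqrt T)$,
\[
\E\Psi_t(\theta_{t+1})\le\E\Phi_t\big(\theta_t-g_t+\sqrt{T+\sigma^2}\,z\big)+o(1)\le\E\Psi_t(\theta_t-g_t)+\frac{c\,\ell}{\sqrt T}+o(1).
\]
Combining this with \eqref{eq:step} and summing over $t$,
\[
\E\sum_{t=1}^T\inner{g_t,w_t}+\E\Psi_T(\theta_{T+1})\le\Psi_0(0)+c\,\ell\sqrt T+o(1).
\]
By \eqref{eq:lip}, $\Psi_0(0)\le R_\nabla(T)+\ell\sqrt T$. For any $w^*\in\Wcal$, we also have
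\[
\E\Psi_T(\theta_{T+1})\ge\E\inner{w^*,\theta_{T+1}}=-\E\sum_{t=1}^T\inner{g_t,w^*}+o(1).
\]
Since $f_t$ is convex and Lipschitz and $|x_t-w_t|=O(\gamma)$, we have $f_t(w_t)-f_t(w^*)\le\inner{g_t,w_t-w^*}+O(\gamma)$. So the expected regret is at most
\[
R_\nabla(T)+c\,\ell\sqrt T+O(\gamma T)+o(1).
\]
As $n\ge k/3$, \lemref{lem:cover} and the subadditivity of $\rho$ give $\ell\le c\log^3(d)\rho(m)$. Choosing $\gamma$ and then $\delta$ small enough completes the proof.

\section{Proof of Theorems \ref{thm:lower} and \ref{thm:schatten}}

Both lower bounds use noise that lies in a random subspace of dimension slightly larger than $k$. This noise fits inside $\Gcal$ even when its Euclidean length is large, yet $k$ queries do not suffice to find a direction that avoids it. The following lemma, proved in the appendix, makes this precise.

\begin{lemma}\label{lem:info}
For each $c_0\in(0,1]$, the following holds for all sufficiently large $c_1$ and some $c_2>0$ depending only on $c_0$. Suppose that $\Wcal\subseteq2\ball$, $\E h_\Wcal(z)\ge c_0\sqrt d$, $\ball\subseteq\Gcal$, and $s:=\lceil c_1k\log(dT)\rceil\le d$. Let $\sigma\ge d^{-2}$. Let $\Sigma$ be a random matrix with $0\preceq\Sigma\preceq d^2I$, and given $\Sigma$, let $\zeta\sim\Ncal(0,\Sigma)$. Assume that
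\[
\Pr(3\zeta\notin\Gcal)\le e^{-s},\qquad\quad\Pr(u^\top\Sigma u<\sigma^2)\le e^{-s}\ \text{ for every unit vector }u.
\]
Then every algorithm that makes $k$ sequential queries in each of $T$ rounds has expected optimization error at least $c_2\min\{1,\sigma d/\sqrt{kT}\}$ on some distribution over linear losses with gradients in $\Gcal$.
\end{lemma}

In both applications, the assumption on $T$ ensures that $s\le d$, and that $d$ exceeds any given constant. We will use the Chernoff bound that a binomial variable with mean at least $8s$ is below $4s$ with probability at most $e^{-s}$.

\begin{proof}[Proof of \thmref{thm:lower}]
There are a constant integer $c_3\ge64$ and a matrix $A$ with rows $a_1,\ldots,a_{c_3d}\in\{\pm1\}^d$ such that:
\begin{enumerate}
\item $\norm{A}_{\mathrm{op}}\le c\sqrt d$;
\item for every unit vector $u$, at least one eighth of the rows satisfy $|\inner{a_i,u}|\ge1/2$.
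\end{enumerate}
Indeed, a uniformly random sign matrix has the first property with high probability \cite[Sec.~4.4]{Vershynin}. For the second, the Paley--Zygmund inequality gives $\Pr(|\inner{a_i,u}|\ge1/2)\ge3/16$. Complements of slabs have VC dimension $O(d)$, so uniform convergence \cite[Sec.~8.3]{Vershynin} applies when $c_3$ is large. Define
\[
\Wcal=\{w:\norm{Aw}_\infty\le1\},\qquad \Gcal_1=\{A^\top y:\norm y_1\le1,\ |y|\le k^{-1/2}\},\qquad\Gcal=\ball+\beta\Gcal_1 .
\]
The second property implies $\Wcal\subseteq2\ball$.

We first bound $R_\nabla$. Elements of $\Gcal_1$ have length at most $c\sqrt m$, so online gradient descent has regret at most $c(1+\beta\sqrt m)\sqrt T$. Alternatively, split each gradient into a part in $\ball$ and a part in $\beta\Gcal_1$, and run gradient descent on the first part only. Since $|\inner{g,w}|\le1$ on $\Gcal_1\times\Wcal$, this has regret at most $c\sqrt T+2\beta T$. The better of the two strategies gives the stated bound.

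For the lower bound, \v Sid\'ak's inequality \cite{Sidak} states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $\Pr(z/\sqrt d\in\Wcal)\ge(2/3)^{c_3d}$, and so $\mathrm{vol}(\Wcal)\ge(2\pi/d)^{d/2}(2/3)^{c_3d}$. Urysohn's inequality \cite[Ch.~1]{Pisier} now gives
\[
\E h_\Wcal(z)\ge\big(\mathrm{vol}(\Wcal)/\mathrm{vol}(\ball)\big)^{1/d}\,\E|z|\ge c_0\sqrt d
\]
for a numerical constant $c_0$.

Let $s$ be as in \lemref{lem:info}. Take independent standard Gaussians $\xi_i$ and independent Bernoulli variables $\eta_i$ of mean $64s/(c_3d)$, and set
\[
\zeta=\frac\beta{390s}\sum_i\eta_i\xi_ia_i .
\]
Let $\Sigma$ be the covariance of $\zeta$ given $\eta$, so that $\Sigma\preceq d^2I$. We have $\E\exp(\frac14\sum_i\eta_i(1+\xi_i^2))\le e^{64s}$, and hence $\sum_i\eta_i(1+\xi_i^2)\le260s$ except with probability $e^{-s}$. On this event $3\zeta\in\beta\Gcal_1\subseteq\Gcal$.

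For a unit vector $u$, except with probability $e^{-s}$, at least $4s$ rows have both $\eta_i=1$ and $|\inner{a_i,u}|\ge1/2$. So \lemref{lem:info} applies with $\sigma=\beta/(390\sqrt s)\ge d^{-2}$. It gives error at least $c'\min\{1,\beta d/\sqrt{skT}\}$, as required.
\end{proof}

\begin{proof}[Proof of \thmref{thm:schatten}]
Rescale $\Wcal$ by $b^{1/p-1/2}$ and $\Gcal$ by $b^{1/2-1/p}$. Then $\Wcal\subseteq\ball\subseteq\Gcal$, where $\ball$ is the Frobenius ball. The set $\Wcal$ contains all matrices of operator norm at most $b^{-1/2}$. Therefore
\[
\E h_\Wcal(z)\ge b^{-1/2}\,\E\big[|z|^2/\norm z_{\mathrm{op}}\big]\ge b^{-1/2}(\E|z|)^2/\E\norm z_{\mathrm{op}}\ge c_0b .
\]
Take independent uniform $x_i,y_i\in\{\pm1\}^b$ and standard Gaussians $\xi_i$, and set
\[
\zeta=\tau\sum_{i=1}^{128s}\xi_ix_iy_i^\top,\qquad\tau=\frac{b^{-1/2-1/p}}{768s}.
\]
Let $\Sigma$ be the covariance of $\zeta$ given the $x_i$ and $y_i$, so that $\Sigma\preceq d^2I$. By Gaussian concentration, $\sum_i|\xi_i|\le256s$ except with probability $e^{-s}$. On this event $3\zeta$ has nuclear norm at most $b^{1/2-1/p}$, and so it lies in $\Gcal$.

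A matrix $u$ with $|u|=1$ has $\E(x_i^\top uy_i)^2=1$ and $\E(x_i^\top uy_i)^4\le9$. By Paley--Zygmund, $\Pr(|x_i^\top uy_i|\ge1/2)\ge1/16$. So \lemref{lem:info} applies with $k=2$ and $\sigma=\tau\sqrt s\ge d^{-2}$, and gives error at least $c'\min\{1,b^{3/2-1/p}/\sqrt{sT}\}$.
\end{proof}

\appendix

\section{Proof of \lemref{lem:info}}

Since $s\le d$, taking $c_1$ large makes $d$ as large as we need in terms of $c_0$. Let
\[
\alpha=\frac{c_0}{16}\min\Big\{\frac1{\sqrt d},\ \sigma\sqrt{\frac d{kT}}\Big\},\qquad\theta\sim\Ncal(0,\alpha^2I).
\]
We first consider the losses $f_t=\inner{g_t,\cdot}$ with
\[
g_t=\theta+\zeta_t+\frac{z_t}{9\sqrt d},
\]
where the $(\Sigma_t,\zeta_t)$ are independent copies of $(\Sigma,\zeta)$ and the $z_t$ are independent standard Gaussians. At the end we truncate $g_t$ so that it lies in $\Gcal$.

By conditioning on its internal randomness, we may assume that the algorithm is deterministic. By Gram--Schmidt, we may also assume that in each round it measures $g_t$ along $k$ orthonormal directions, chosen sequentially. Let $U_t$ be the $k\times d$ matrix of these directions. Call round $t$ \emph{bad} if $U_t\Sigma_tU_t^\top$ has an eigenvalue below $\sigma^2/4$.

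We show that bad rounds are unlikely. First fix a matrix $U$ with $k$ orthonormal rows. The unit sphere of its row space has a $\frac\sigma{2d}$-net of size at most $(5d^3)^k$, and $\norm{\Sigma^{1/2}}_{\mathrm{op}}\le d$. A union bound over the net gives
\begin{equation}\label{eq:fixed}
\Pr\big(\lambda_{\min}(U\Sigma U^\top)<\sigma^2/4\big)\le(5d^3)^ke^{-s}.
\end{equation}
Now condition on $\theta$ and on the earlier rounds. Then $U_t$ is a function of the vector $y\in\reals^k$ of answers in round $t$. Given $\Sigma_t$ and the preceding answers, each answer is Gaussian with variance at least $1/(81d)$, because its direction is orthogonal to the preceding ones. So the conditional density of $y$ given $\Sigma_t$ is at most $(4\sqrt d)^k$. Integrating over $y$, and using \eqref{eq:fixed} for each fixed $y$,
\[
\Pr\big(\text{round $t$ is bad and }|y|\le d^2T\big)\le(2d^2T)^k(4\sqrt d)^k(5d^3)^ke^{-s}\le\frac1{dT}
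\]
for large $c_1$. Unconditionally, $|y|\le|g_t|$ and $\E|g_t|^2\le2d^3$, so $\Pr(|y|>d^2T)\le2/(dT)$. Hence the probability that some round is bad is at most $3/d$.

Given all the answers and all the $\Sigma_t$, the posterior of $\theta$ is Gaussian. Denote its mean by $\hat\theta$. Its covariance is $(\alpha^{-2}I+\Lambda)^{-1}\succeq\alpha^2I-\alpha^4\Lambda$, where
\[
\Lambda=\sum_{t=1}^TU_t^\top\Big(U_t\Sigma_tU_t^\top+\frac{I_k}{81d}\Big)^{-1}U_t .
\]
The adaptive choice of directions does not affect this formula, since each direction is a function of the preceding answers. If no round is bad, then $\tr\Lambda\le4kT/\sigma^2$. By the law of total variance,
\[
\E|\hat\theta|^2\le\frac{4\alpha^4kT}{\sigma^2}+\frac3d\,\alpha^2d\le\Big(\frac{c_0^2}{64}+\frac3d\Big)\alpha^2d\le\frac{c_0^2}{16}\,\alpha^2d .
\]
The output $\hat w$ lies in $\Wcal\subseteq2\ball$, so
\begin{equation}\label{eq:ideal}
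\E\Big[\inner{\theta,\hat w}-\min_{w\in\Wcal}\inner{\theta,w}\Big]\ge c_0\alpha\sqrt d-2\,\E|\hat\theta|\ge\frac{c_0}2\,\alpha\sqrt d .
\end{equation}

Finally, replace each of the three summands of $g_t$ by zero whenever it lies outside $\Gcal/3$. The new gradients lie in $\Gcal$. Given $\theta$ they are i.i.d., and by symmetry their mean is the truncated $\theta$. Since $\Pr(|z|>3\sqrt d)\le e^{-2d}$, some summand is changed with probability at most $(T+1)e^{-2d}+Te^{-s}\le1/d$. The error in \eqref{eq:ideal} is always at most $4|\theta|$, so by Cauchy--Schwarz this event contributes at most $4\alpha$ to its expectation. Outside this event the two experiments coincide, and on it the error in the truncated experiment is nonnegative. The expected error with truncated losses is therefore at least
\[
\frac{c_0}2\,\alpha\sqrt d-4\alpha\ge\frac{c_0}4\,\alpha\sqrt d=\frac{c_0^2}{64}\min\Big\{1,\frac{\sigma d}{\sqrt{kT}}\Big\}.
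\]
This is an average over $\theta$, so the bound holds for some value of $\theta$.

\end{document}
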